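\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\U}{\mathbb{U}}
\newcommand{\OS}{\mathbb{S}}
\newcommand{\SR}{\mathbb{R}}

\title{Sequential Rationality and Conditional B-Dominance:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Guarino (2023) characterizes sequential rationality in finite dynamic games with perfect recall and ordinal preferences: a strategy is a sequential best reply for some Bernoulli utility function and some (possibly correlated) conditional probability system if and only if it is not conditionally B-dominated. We prove this theorem by writing down the utility function and the beliefs and checking one inequality. The proof needs no induction, perturbation, or separation argument, and the utility function does not depend on the strategy. With one further lemma, the same construction shows that Iterative Conditional B-Dominance coincides, round by round, with Strong Rationalizability under that utility function.
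\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation \& Results}

The study of rational choice under purely ordinal assumptions on payoffs goes back to \citet{Borgers}. He showed that, in a finite static game, a strategy is a best reply for some belief and some compatible utility function exactly when it is admissible against some nonempty set of opponents' strategy profiles. \citet[Theorem 1]{Guarino} extends this to finite dynamic games with perfect recall: a strategy is sequentially rational exactly when it passes B\"orgers' test at each information set that it allows. That theorem is the basis of his ordinal treatment of forward induction.

Necessity of the test is immediate. Sufficiency raises the following question:
\begin{quote}
\emph{if a strategy passes the test at each information set separately, how do we find one utility function for all of them, together with beliefs that obey the chain rule?}
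\end{quote}
Our answer is explicit.
\begin{itemize}
\item \emph{Utility.} Make utility negative, and let each step down the player's ranking multiply it by more than the number of opponents' strategy profiles.
\item \emph{Beliefs.} List the sets against which the strategy passes the test, earlier information sets first. Given an event, use the first set on the list that meets it. Within that set, weight each profile by the reciprocal of the loss that the strategy suffers against it.
\end{itemize}
With these weights the strategy loses one unit per profile. A rival that does worse against even one profile loses more there than the strategy loses in total. This gives Theorem~\ref{th:main}, which is Guarino's theorem with the addition that one utility function serves for all strategies. The complete proof is in Appendices~\ref{app:recall} and~\ref{app:main} and invokes no outside result, not even B\"orgers'.

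The construction also yields the characterization of forward induction in \citet[Theorems 2--3]{Guarino}, which is our Theorem~\ref{th:FI}. The proof of Theorem~\ref{th:main} is independent of this part.

\subsection{Related Literature}

The only earlier proof of Theorem~\ref{th:main} that we know is in \citet{Guarino}.\footnote{All references to that paper are to its December 2023 version.} It runs an induction on the number of opponents' profiles, perturbs the utility function and the conditional probability system at each step, and passes through an auxiliary notion of cautious sequential rationality. Section~\ref{sec:discussion} discusses two points at which that argument needs repair. A second route can be assembled from two published results. \citet{GS} show that, for sufficiently risk-averse utility functions, dominance by mixed strategies reduces to B\"orgers' dominance, and \citet{SW} relate conditional dominance by mixed strategies to sequential best replies. Guarino obtains his Theorem 3 in this way. That route needs both results and, behind them, the duality lemma of \citet[Lemma 3]{Pearce}. Our proof never leaves pure strategies.

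The ingredients have precedents. The idea that a single, very concave utility function suffices is due to \citet{GS} and \citet{Weinstein}. Reweighting a belief to offset a concave transformation of utility also appears in \citet{Weinstein}. Lemma~\ref{lem:static} is an explicit form of these static ideas, and we claim no priority for it. Generating conditional probabilities from an ordered list of measures is standard; see \citet{BBD} and \citet{Hammond}. Splicing strategies at an information set is the replacement property of \citet{MSS} and \citet{SW}, which Guarino also uses. Finally, Lemma~\ref{lem:iterate} is an ordinal analogue of the equivalence, due to \citet{Battigalli}, between his definition of Strong Rationalizability and Pearce's. Our contribution is to combine these ideas into a short and self-contained argument.

\subsection{Synopsis}

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:main} states the characterization and gives the construction, and Section~\ref{sec:FI} applies it to forward induction. Section~\ref{sec:discussion} comments on the scope of the results. Proofs are in Appendix~\ref{app:proofs}.

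\section{Game-Theoretical Framework}\label{sec:framework}

\subsection{Dynamic Ordinal Games}

We work in the setting of \citet{Guarino}. Fix a finite dynamic game with perfect recall, in which moves may be simultaneous. Each player $i\in I$ has a complete and transitive preference relation $\succsim_i$ on the set $Z$ of terminal histories; ties are allowed. Her information sets form the set $H_i$ and her (reduced) strategies form the set $S_i$. The map $\zeta:S\to Z$ assigns to each strategy profile its terminal history.

Throughout, $r$ and $s$ are strategies of player $i$, and $t\in S_{-i}$ is a profile of her opponents' strategies. For $h\in H_i$, the sets $S_i(h)$ and $S_{-i}(h)$ consist of the strategies and profiles that allow $h$. We put
\[
H_i(s):=\{h\in H_i : s\in S_i(h)\},\qquad Q(h):=Q\cap S_{-i}(h)\quad\text{for } Q\subseteq S_{-i}.
\]

\subsection{Perfect Recall}

By perfect recall, all histories in $h\in H_i$ share one record of the information sets at which $i$ has moved and of the actions she took there. Write $g\prec h$ if $g$ appears in this record, and $g\preceq h$ if $g\prec h$ or $g=h$. This is a partial order on $H_i$. We use three standard facts.

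\begin{remark}[Consequences of Perfect Recall]\label{rem:recall}
Let $g,h\in H_i$.
\begin{itemize}
\item[(P1)] If $g\preceq h$, then $S_i(h)\subseteq S_i(g)$ and $S_{-i}(h)\subseteq S_{-i}(g)$.
\item[(P2)] If some strategy of $i$ allows both $g$ and $h$, and $S_{-i}(g)\cap S_{-i}(h)\ne\emptyset$, then $g\preceq h$ or $h\preceq g$.
\item[(P3)] For all $s,r\in S_i(h)$ there is a \emph{splice} $s[h,r]\in S_i(h)$ that yields $\zeta(r,t)$ against every $t\in S_{-i}(h)$ and $\zeta(s,t)$ against every other $t$.
\end{itemize}
\end{remark}

\section{Rationality \& Dominance}\label{sec:main}

\subsection{Rationality}

A \emph{utility function} of player $i$ is a real function on $Z$ that represents $\succsim_i$. A \emph{conditional probability system} (CPS) $\mu$ assigns to each event $E\in\{S_{-i}(h):h\in H_i\}$ a probability measure $\mu(\cdot\,|\,E)$ on $S_{-i}$ with $\mu(E\,|\,E)=1$. It must satisfy the chain rule: for any two such events $E,F$,
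\[
\mu(A\,|\,E)=\mu(A\,|\,F)\,\mu(F\,|\,E)\qquad\text{whenever } A\subseteq F\subseteq E.
\]

\begin{definition}[Sequential Rationality]
Strategy $s$ is a \emph{sequential best reply} to a CPS $\mu$ under a utility function $u_i$ if, for every $h\in H_i(s)$, it maximizes
\begin{equation}\label{eq:EU}
r\longmapsto\sum_{t\in S_{-i}}u_i(\zeta(r,t))\,\mu(\{t\}\,|\,S_{-i}(h))
\end{equation}
over $S_i(h)$. It is \emph{sequentially rational} if this holds for some $\mu$ and some $u_i$.
\end{definition}

\subsection{Dominance}

Strategy $r$ \emph{weakly dominates} $s$ on $Q\subseteq S_{-i}$ if $\zeta(r,t)\succsim_i\zeta(s,t)$ for every $t\in Q$, with strict preference for some $t\in Q$.

\begin{definition}[Conditional B-Dominance]\label{def:CBD}
A \emph{witness} for $s$ at $h\in H_i(s)$ is a nonempty set $Q\subseteq S_{-i}(h)$ on which no strategy in $S_i(h)$ weakly dominates $s$. Strategy $s$ is \emph{conditionally B-dominated} if there is an $h\in H_i(s)$ at which it has no witness.
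\end{definition}

\subsection{Characterization}

Let $\ell_i(z)$ be the number of terminal histories that $i$ strictly prefers to $z$, and define
\begin{equation}\label{eq:u}
u_i^*(z):=-N_i^{\,\ell_i(z)},\qquad N_i:=|S_{-i}|+1.
\end{equation}
If $z\sim_i z'$, then $\ell_i(z')=\ell_i(z)$. If $z\succ_i z'$, then $\ell_i(z')\ge\ell_i(z)+1$, so that $u_i^*(z')/u_i^*(z)\ge N_i$. In particular, $u_i^*$ represents $\succsim_i$.

\begin{theorem}\label{th:main}
In a finite dynamic ordinal game with perfect recall, the following are equivalent for every player $i$ and strategy $s\in S_i$:
\begin{itemize}
\item[i)] $s$ is sequentially rational;
\item[ii)] $s$ is not conditionally B-dominated;
\item[iii)] $s$ is a sequential best reply to some CPS under $u_i^*$.
\end{itemize}
\end{theorem}

The proof rests on two observations. For a nonempty $Q\subseteq S_{-i}$, let $p^s_Q$ be the probability measure with support $Q$ such that
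\begin{equation}\label{eq:p}
p^s_Q(\{t\})\ \text{ is proportional to }\ \frac{1}{|u_i^*(\zeta(s,t))|}\qquad(t\in Q).
\end{equation}

\begin{lemma}[From Witnesses to Best Replies]\label{lem:static}
If $Q$ is a witness for $s$ at $h$, then $s$ maximizes the expectation of $u_i^*$ under $p^s_Q$ over $S_i(h)$.
\end{lemma}

\begin{lemma}[Conditioning a Witness]\label{lem:inherit}
Let $g\preceq h\in H_i(s)$ and let $Q$ be a witness for $s$ at $g$. If $Q(h)$ is nonempty, then it is a witness for $s$ at $h$.
\end{lemma}

It remains to organize the measures \eqref{eq:p} into a CPS. Take a list $Q_1,\dots,Q_m$ of subsets of $S_{-i}$ with $Q_m=S_{-i}$. For a nonempty event $E$, set
\begin{equation}\label{eq:mu}
\mu(\cdot\,|\,E):=p^s_{Q_n\cap E},\qquad\text{where $Q_n$ is the first set on the list that meets $E$.}
\end{equation}
We show that \eqref{eq:mu} is always a CPS, and that it rationalizes $s$ when the list consists of witnesses in order of precedence.

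\section{Revealed Forward Induction}\label{sec:FI}

\subsection{The Procedures}

A \emph{restriction} is a nonempty product set $R=\prod_{j\in I}R_j\subseteq S$. Put $R_i(h):=R_i\cap S_i(h)$, and call $h\in H_i$ \emph{compatible} with $R$ if both $R_i(h)$ and $R_{-i}(h)$ are nonempty. Following \citet{Guarino}, we define three subsets of $R_i$.
\begin{itemize}
\item $s\in\U_i(R)$ if, for every compatible $h\in H_i(s)$, there is a nonempty $Q\subseteq R_{-i}(h)$ on which no strategy in $R_i(h)$ weakly dominates $s$.
\item $s\in\SR_i(R)[u_i]$ if there is a CPS $\mu$ such that $\mu(R_{-i}\,|\,S_{-i}(h))=1$ for every compatible $h\in H_i$, and $s$ maximizes \eqref{eq:EU} over $R_i(h)$ for every compatible $h\in H_i(s)$.
\item $s\in\OS_i(R)$ if $s\in\SR_i(R)[u_i]$ for some utility function $u_i$.
\end{itemize}
Take products over players and iterate $k$ times, starting from $S$. The resulting sets $\U^k(S)$, $\SR^k(S)[u]$, and $\OS^k(S)$ are the $k$-th rounds of, respectively, \emph{Iterative Conditional B-Dominance}, \emph{Strong Rationalizability} under the profile $u$, and \emph{Ordinal Strong Rationalizability}. We abbreviate $R^k:=\U^k(S)$, so that $R^0=S$.

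\subsection{Relation between the Procedures}

The operator $\U$ compares a strategy only with surviving strategies, while a witness must withstand all of $S_i(h)$. Along the iteration, this makes no difference.

\begin{lemma}[Survivors \& Witnesses]\label{lem:iterate}
For every $k\ge0$, the set $R^k$ is nonempty, and a strategy $s\in S_i$ belongs to $R^k_i$ if and only if the following holds:
\begin{itemize}
\item[$(W_k)$] for every $j<k$ and every $h\in H_i(s)$ with $R^j_{-i}(h)\neq\emptyset$, strategy $s$ has a witness at $h$ contained in $R^j_{-i}$.
\end{itemize}
\end{lemma}

As in \citet{BS}, a CPS $\mu$ \emph{strongly believes} $Y\subseteq S_{-i}$ if $\mu(Y\,|\,S_{-i}(h))=1$ for every $h\in H_i$ with $Y(h)\ne\emptyset$.

\begin{theorem}\label{th:FI}
In a finite dynamic ordinal game with perfect recall, let $u^*=(u_i^*)_{i\in I}$ be given by \eqref{eq:u}. Then, for every $k\ge0$,
\[
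\U^k(S)=\OS^k(S)=\SR^k(S)[u^*]\neq\emptyset.
\]
Moreover, every $s\in R_i^{k+1}$ is a sequential best reply under $u_i^*$ to a CPS that strongly believes each of $R^0_{-i},\dots,R^k_{-i}$.
\end{theorem}

Since the game is finite, the three procedures also have the same nonempty limit.

\section{Discussion}\label{sec:discussion}

In the examples, numbers represent Ann's ordinal preferences.

\subsection{On Ordering the Witnesses}

The proof of \citet[Lemma 3.2]{Guarino} takes the union of the witnesses and seeks beliefs with full support on it. In the presence of ties, such beliefs need not rationalize the strategy.

\begin{example}
Ann chooses $O$ or $I$ while Bob chooses $t_1$ or $t_2$. After $(I,t_2)$ Ann chooses $x$ or $y$; otherwise the game ends. Against $(t_1,t_2)$, her strategies $O$, $Ix$, and $Iy$ yield $(1,2)$, $(1,1)$, and $(1,0)$. The only witnesses for $Ix$ are $\{t_1\}$ at the root and $\{t_2\}$ at her second information set. On their union, $O$ weakly dominates $Ix$. The list $\{t_1\},\{t_2\},\{t_1,t_2\}$ gives the right CPS: Ann is sure of $t_1$ until she observes otherwise.
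\end{example}

\subsection{On Restrictions}

The same lemma of Guarino asserts that $\U_i(R)=\OS_i(R)$ for every restriction $R$. We prove this for $R=S$, which is his Theorem 1, and for every $R^k$, which is what his Theorems 2--3 need. For arbitrary restrictions it is false, because a splice of two strategies in $R_i$ may lie outside $R_i$.

\begin{example}
Ann chooses $O$ or $I$ while Bob chooses $t_1$, $t_2$, or $t_3$. After $I$, Ann learns only whether Bob chose $t_3$. She then picks $y$ or $y'$ if he did, and $x$ or $x'$ if he did not. Let $R$ keep all of Bob's strategies and the following three of Ann's:
\[
\begin{array}{c|ccc}
 & t_1&t_2&t_3\\\hline
O&0&2&2\\
Ixy&1&1&1\\
Ix'y'&2&1&0
\end{array}
\]
The sets $\{t_1,t_3\}$, $\{t_2\}$, and $\{t_3\}$, one for each of her information sets, show that $Ixy\in\U_{\mathrm{Ann}}(R)$. For $Ixy$ to do as well as $O$ at the root, $t_1$ must have positive probability. By the chain rule, $t_1$ then has positive probability given $\{t_1,t_2\}$, and there $Ix'y'$ is strictly better. Hence $Ixy\notin\OS_{\mathrm{Ann}}(R)$.
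\end{example}

\subsection{On Correlation}

Witnesses in Definition~\ref{def:CBD} need not be product sets. The definition of B-dominance in \citet{Guarino} mentions product subsets parenthetically, but his proof applies it to supports of arbitrary beliefs, as we do. With two players the readings coincide. With more, requiring product witnesses strengthens (ii), so our proof that (ii) implies (iii) still applies. However, (i) then no longer implies (ii).

To see this, consider a static game in which Ann's two opponents each choose $1$ or $2$. Against the profiles $(11,22,12,21)$, let her four strategies yield $(0,0,0,0)$, $(-1,1,1,1)$, $(1,-1,1,1)$, and $(0,0,1,1)$. With these numbers as utilities, the first is a best reply to the uniform belief on $\{11,22\}$. Yet it is weakly dominated on every nonempty product set.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:framework}}\label{app:recall}

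\begin{proof}[Proof of Remark~\ref{rem:recall}]
All strategies in $S_i(h)$ take the actions recorded in $h$. So if one of them reaches a history in $h$ against $t$, all of them do. Hence the play of $(s,t)$ passes through $h$ if and only if $s\in S_i(h)$ and $t\in S_{-i}(h)$.

(P1) Every play through $h$ passes through $g$.

(P2) If $s$ and $t$ both allow $g$ and $h$, the single play of $(s,t)$ passes through both.

(P3) Choose representatives of $s$ and $r$ that are defined on all of $H_i$. Let $s[h,r]$ follow $r$ at $h$ and at its successors, and follow $s$ elsewhere. Against $t\in S_{-i}(h)$, it takes the recorded actions until $h$, as $r$ does, and follows $r$ from then on. Against any other $t$, play reaches neither $h$ nor a successor of $h$, so it follows $s$ throughout.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
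Under $p^s_Q$, the expected utility of $r\in S_i(h)$ is $-c\,L(r)$, where $c>0$ is the normalizing constant in \eqref{eq:p} and
\[
L(r):=\sum_{t\in Q}\frac{u_i^*(\zeta(r,t))}{u_i^*(\zeta(s,t))}.
\]
All terms are positive, and $L(s)=|Q|$. If $r$ is strictly worse than $s$ against some $t\in Q$, that term alone is at least $N_i>|Q|$. Otherwise, since $r$ does not weakly dominate $s$ on $Q$, the two are indifferent against every $t\in Q$, and $L(r)=|Q|$. In both cases $L(r)\ge L(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inherit}]
If $r\in S_i(h)$ weakly dominated $s$ on $Q(h)$, then $s[h,r]\in S_i(h)\subseteq S_i(g)$ would weakly dominate $s$ on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (iii) implies (i).

[(i) $\Rightarrow$ (ii)] Let $s$ be a sequential best reply to $\mu$, and let $h\in H_i(s)$. A strategy in $S_i(h)$ that weakly dominated $s$ on the support of $\mu(\cdot\,|\,S_{-i}(h))$ would have strictly higher expected utility. So that support is a witness at $h$.

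[(ii) $\Rightarrow$ (iii)] Choose a witness for $s$ at each $h\in H_i(s)$. List these witnesses so that the one at $g$ comes before the one at $h$ whenever $g\prec h$, and append $S_{-i}$. Define $\mu$ by \eqref{eq:mu}.

\emph{Step 1: $\mu$ is a CPS.} Clearly $\mu(E\,|\,E)=1$. Let $A\subseteq F\subseteq E$, and let $Q_n$ be the first set that meets $E$. If $Q_n$ misses $F$, both sides of the chain rule are zero. If $Q_n$ meets $F$, it is also the first set to do so. Then $\mu(\cdot\,|\,F)=p^s_{Q_n\cap F}$ is the conditional on $F$ of $\mu(\cdot\,|\,E)=p^s_{Q_n\cap E}$, and the chain rule holds.

\emph{Step 2: $s$ is a sequential best reply to $\mu$.} Let $h\in H_i(s)$. The witness at $h$ meets $S_{-i}(h)$. So the first set $Q_n$ that meets $S_{-i}(h)$ is the witness at some $g\in H_i(s)$ listed no later than $h$. Since $Q_n\subseteq S_{-i}(g)$, (P2) shows that $g$ and $h$ are comparable, and the order of the list forces $g\preceq h$. By Lemma~\ref{lem:inherit}, $Q_n(h)$ is a witness at $h$. By Lemma~\ref{lem:static}, $s$ is optimal in $S_i(h)$ under $p^s_{Q_n(h)}=\mu(\cdot\,|\,S_{-i}(h))$.
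\end{proof}

\subsection{Proofs of Section~\ref{sec:FI}}

Say that $r\in D\subseteq S_i$ is \emph{best in $D$} for a list $Y_1,\dots,Y_m$ of subsets of $S_{-i}$ if it lexicographically maximizes, over $D$, the vector
\[
\Big(\sum_{t\in Y_n}u_i^*(\zeta(r,t))\Big)_{n=1,\dots,m}.
\]
Such a strategy exists whenever $D\ne\emptyset$. For such an $r$, let $g\in H_i(r)$ and let $Y$ be the first set on the list that meets $S_{-i}(g)$. Then
\begin{equation}\label{eq:lex}
\text{if $r'\in S_i(g)$ weakly dominates $r$ on $Y(g)$, then } r[g,r']\notin D.
\end{equation}
Indeed, the splice strictly raises the sum over $Y$ and leaves all earlier sums unchanged.

\begin{proof}[Proof of Lemma~\ref{lem:iterate}]
We use induction on $k$, for all players at once. The case $k=0$ is trivial. Assume the statement for $k$, and recall that $R^k\subseteq\dots\subseteq R^0$.

\emph{Sufficiency.} If $s$ satisfies $(W_{k+1})$, it satisfies $(W_k)$ and so lies in $R_i^k$. Its witnesses inside $R^k_{-i}$ show that $s\in\U_i(R^k)=R_i^{k+1}$.

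\emph{Nonemptiness.} Let $r$ be best in $S_i$ for the list $R^k_{-i},\dots,R^0_{-i}$. Suppose that $j\le k$, $g\in H_i(r)$, and $R^j_{-i}(g)\neq\emptyset$. The first set $Y$ that meets $S_{-i}(g)$ is contained in $R^j_{-i}$, and $Y(g)$ is a witness by \eqref{eq:lex}. Thus $r$ satisfies $(W_{k+1})$, so $r\in R_i^{k+1}$.

\emph{Necessity.} Let $s\in R_i^{k+1}\subseteq R_i^k$, so that $s$ satisfies $(W_k)$. Suppose that $(W_{k+1})$ fails. Take a $\prec$-minimal $h\in H_i(s)$ such that $R^k_{-i}(h)\ne\emptyset$ and $s$ has no witness at $h$ inside $R^k_{-i}$. Since $s\in\U_i(R^k)$, there is a nonempty $Q\subseteq R^k_{-i}(h)$ on which no strategy in $R^k_i(h)$ weakly dominates $s$.

Let $D$ consist of the strategies in $S_i(h)$ that weakly dominate $s$ on $Q$ and yield the same terminal history as $s$ against every $t\notin S_{-i}(h)$. As $Q$ is not a witness, (P3) shows that $D\neq\emptyset$. Let $r$ be best in $D$ for the list $Q,R^k_{-i},\dots,R^0_{-i}$. We show that $r$ satisfies $(W_k)$. This gives $r\in R^k_i(h)$, contradicting the choice of $Q$.

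Let $j<k$ and $g\in H_i(r)$ with $R^j_{-i}(g)\ne\emptyset$. There are three cases.
\begin{itemize}
\item \emph{$h\preceq g$.} The first set $Y$ on the list that meets $S_{-i}(g)$ is contained in $R^j_{-i}$. Suppose that $r'\in S_i(g)$ weakly dominates $r$ on $Y(g)$. By (P1), the splice $r[g,r']$ lies in $S_i(h)$ and yields the same terminal histories as $r$ outside $S_{-i}(h)$. It is at least as good as $r$ against every $t\in Q$, because either $Y=Q$ or $Q(g)=\emptyset$. So it lies in $D$, contrary to \eqref{eq:lex}. Hence $Y(g)$ is a witness for $r$ at $g$.

\item \emph{$g\prec h$.} By (P1) and the minimality of $h$, strategy $s$ has a witness $P\subseteq R^k_{-i}\subseteq R^j_{-i}$ at $g$. By Lemma~\ref{lem:inherit} and the choice of $h$, we have $P(h)=\emptyset$. So $r$ and $s$ yield the same terminal histories on $P$, and $P$ is a witness for $r$ at $g$.

\item \emph{$g$ and $h$ are incomparable.} Since $r$ allows both, (P2) shows that $S_{-i}(g)$ is disjoint from $S_{-i}(h)$. So $r$ and $s$ yield the same terminal histories on $S_{-i}(g)$. Hence $g\in H_i(s)$, and the witness inside $R^j_{-i}$ that $(W_k)$ provides for $s$ at $g$ is also a witness for $r$. \qedhere
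\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:FI}]
Let $s\in R_i^{k+1}$. We form a list out of blocks indexed by $j=k,k-1,\dots,0$, in that order. Block $j$ contains a witness inside $R^j_{-i}$ for each $h\in H_i(s)$ with $R^j_{-i}(h)\ne\emptyset$, in order of precedence, followed by $R^j_{-i}$ itself. These witnesses exist by Lemma~\ref{lem:iterate}. The list ends with $R^0_{-i}=S_{-i}$, so \eqref{eq:mu} defines a CPS $\mu$, by Step 1 in the proof of Theorem~\ref{th:main}.

Given $h\in H_i$, let $j\le k$ be the largest index with $R^j_{-i}(h)\ne\emptyset$. The sets in earlier blocks miss $S_{-i}(h)$, so the first set that meets it belongs to block $j$. Thus $\mu(R^j_{-i}\,|\,S_{-i}(h))=1$. As the sets $R^j_{-i}$ are nested, $\mu$ strongly believes each of $R^0_{-i},\dots,R^k_{-i}$. If $h\in H_i(s)$, then block $j$ contains a witness at $h$, and Step 2 applies unchanged within that block. So $s$ is a sequential best reply to $\mu$ under $u_i^*$, which proves the second claim.

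In particular, we have the first inclusion in
\[
\U_i(R^k)\subseteq\SR_i(R^k)[u_i^*]\subseteq\OS_i(R^k)\subseteq\U_i(R^k).
\]
The second holds by definition. For the third, take as $Q$ the support of the rationalizing belief at each compatible information set that the strategy allows. The three operators therefore agree on every $R^k$, and induction on $k$ shows that their iterates from $S$ coincide. These are nonempty by Lemma~\ref{lem:iterate}.
\end{proof}

\end{document}
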